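\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem*{known}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lip}{lip}
\newcommand{\B}{\mathbb{B}}

\title[The radius theorem at infinity]{An elementary proof of the radius theorem for metric regularity at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nguyen and Pham showed that the radius of metric regularity at infinity of a set-valued mapping is at least the reciprocal of its regularity modulus, with equality in finite dimensions. We give a short proof that works directly from the definitions and uses no coderivatives or variational principles. It yields the equality, with rank one Lipschitz perturbations, in all Banach spaces.
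\end{abstract}

\maketitle

\section{Introduction}

A set-valued mapping $F$ is metrically regular at a point $(\bar x,\bar y)$ of its graph when, near that point, the distance from $x$ to the solutions of $y\in F(\cdot)$ is bounded by a constant times the residual $\dist(y,F(x))$. The infimum of such constants is the modulus $\reg F(\bar x,\bar y)$. The books \cite{DR09,Ioffe17} give accounts of the theory.

A radius theorem identifies the size of the smallest perturbation that destroys this property. The prototype is due to Dontchev, Lewis and Rockafellar \cite[Theorem~1.5]{DLR}; its counterpart for strong metric regularity is \cite[Theorem~4.6]{DR04}.

\begin{known}[radius theorem at a point]
Let $F$ be a set-valued mapping between Banach spaces whose graph is closed and contains $(\bar x,\bar y)$. Consider the single-valued mappings $f$ with $f(\bar x)=0$ for which $F+f$ is not metrically regular at $(\bar x,\bar y)$. The infimum of their Lipschitz moduli at $\bar x$ is at least $1/\reg F(\bar x,\bar y)$, and it equals this number if the spaces are finite-dimensional.
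\end{known}

In infinite dimensions, Ioffe \cite{Ioffe03} obtained the equality for continuous single-valued $F$, using rank one Lipschitz perturbations. Gfrerer and Kruger \cite{GK} obtained it for set-valued mappings between Asplund spaces by means of coderivatives.

Metric regularity \emph{at infinity}, where $x\to\bar x$ is replaced by $\|x\|\to\infty$, originates in \cite{KPTT}. Its radius theorem was proved by Nguyen and Pham \cite[Theorem~3.2]{NP}. To get equality in finite dimensions, they first derive a Mordukhovich criterion at infinity from Ekeland's principle and subdifferential calculus. They then build a perturbation from coderivative elements, following \cite{GK}, and conclude with a coderivative sum rule and a second use of the criterion.

\subsection*{Contributions}
\begin{enumerate}[{\rm (i)}]
\item We prove \cite[Theorem~3.2]{NP} in full, without any of these tools. No cited result is used in the proofs.
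\item The same argument gives the equality in arbitrary Banach spaces, and shows that a finite radius is attained by a rank one Lipschitz mapping.
\item We deduce the companion result \cite[Theorem~4.2]{NP} on strong metric regularity at infinity, and observe that its hypothesis can never be satisfied.
\end{enumerate}

The simplification comes from Proposition~\ref{tent}. Suppose that $y\in F(x)$ has no solution in some ball, and add to $F$ a tent-shaped function that makes the center a solution. If the tent is raised gradually, then just before a solution appears in the ball there is a point with an arbitrarily small residual and no solution nearby. A sequence of such tents moving off to infinity destroys metric regularity.

The other ingredients are known. The lower bound is the iteration of Lyusternik, Graves and Milyutin (see \cite{DMO,DLR}), also used in \cite{NP}; we only shorten its bookkeeping. Adding up rank one functions supported in disjoint balls is the device used in \cite{GK,NP}. Moving a parameter from $0$ to $1$ in small steps is borrowed from the classical method of continuity.

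Section~\ref{S2} fixes the notation. Section~\ref{S3} contains the main theorem and its proof, Section~\ref{S4} treats strong metric regularity, and Section~\ref{S5} closes with some comments.

\section{Preliminaries}\label{S2}

In what follows, $X$ and $Y$ are Banach spaces. We write $\B_r(x)$ for the open ball of center $x$ and radius $r$. The \emph{neighborhoods of infinity} in $X$ are the closed sets $X\setminus\B_R(0)$ with $R>0$. We agree that $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$; in particular, the distance to the empty set is $\infty$.

For $F\colon X\rightrightarrows Y$, put $F^{-1}(y):=\{x\in X\mid y\in F(x)\}$. The \emph{Jelonek set} $J(F)$ consists of the limits of convergent sequences $y_k\in F(x_k)$ with $\|x_k\|\to\infty$.

The size of a perturbation $f\colon X\to Y$ is measured by
\[
\lip f(\infty):=\limsup_{\|x\|,\|x'\|\to\infty,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|}.
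\]
The class $\mathscr F$ consists of those $f$ for which $\lip f(\infty)<\infty$ and $f(x)\to0$ as $\|x\|\to\infty$. For such $f$ we have $J(F+f)=J(F)$. We call $f$ \emph{rank one Lipschitz} if every point of $X$ has a neighborhood on which $f$ is the product of a real Lipschitz function and a fixed vector of $Y$.

\section{Metric regularity at infinity}\label{S3}

We use the notion of \cite[Definition~3.1]{NP}.

\begin{definition}\label{def}
A mapping $F\colon X\rightrightarrows Y$ is \emph{metrically regular at $(\infty,\bar y)$}, where $\bar y\in J(F)$, if for some $\kappa,\gamma>0$ and some neighborhoods $U$ of infinity and $V$ of $\bar y$,
\begin{equation}\label{MR}
\begin{gathered}
\dist(x,F^{-1}(y))\leqslant\kappa\dist(y,F(x))\\
\text{whenever } x\in U,\ y\in V \text{ and } \dist(y,F(x))<\gamma.
\end{gathered}
\end{equation}
The \emph{modulus} $\reg F(\infty,\bar y)\in[0,\infty]$ is the infimum of all $\kappa$ for which such $\gamma,U,V$ exist.
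\end{definition}

The following theorem contains \cite[Theorem~3.2]{NP}, which asserts the inequality $\geqslant$ in Banach spaces, and the equality and the reduction to rank one in finite dimensions.

\begin{theorem}[radius theorem for metric regularity at infinity]\label{main}
Suppose that $F\colon X\rightrightarrows Y$ has closed graph and $\bar y\in J(F)$. Then
\[
\inf_{f\in\mathscr F}\{\lip f(\infty)\mid F+f\text{ is not metrically regular at }(\infty,\bar y)\}
=\frac1{\reg F(\infty,\bar y)}.
\]
The infimum over the rank one Lipschitz mappings in $\mathscr F$ has the same value, and it is attained when finite.
\end{theorem}

We prepare the proof with two propositions, one for each inequality.

\begin{proposition}[small perturbations preserve regularity]\label{LG}
Suppose that $F\colon X\rightrightarrows Y$ has closed graph, $\bar y\in J(F)$ and $f\in\mathscr F$. If $\reg F(\infty,\bar y)<\kappa$, $\lip f(\infty)<\lambda$ and $q:=\kappa\lambda<1$, then
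\[
\reg(F+f)(\infty,\bar y)\leqslant\frac{\kappa}{1-q}.
\]
\end{proposition}

\begin{proof}
Choose $R,r,\gamma>0$ so that \eqref{MR} holds with $U=X\setminus\B_R(0)$ and $V=\B_{2r}(\bar y)$, and so that on $U$ the mapping $f$ is $\lambda$-Lipschitz with $\|f\|<r$. Fix $y\in\B_r(\bar y)$ and consider the residual
\[
d(x):=\dist(y,(F+f)(x))=\dist(y-f(x),F(x)).
\]
Let $\|x_0\|\geqslant R+\kappa\gamma/(1-q)$ and $d(x_0)<\alpha<\gamma$. We construct points $x_n\in U$ such that, for all $n\geqslant0$,
\[
d(x_n)<\alpha q^n,\qquad y-f(x_n)\in F(x_{n+1}),\qquad \|x_{n+1}-x_n\|<\kappa\alpha q^n.
\]
Once $x_n\in U$ satisfies the first condition, \eqref{MR} applies to the pair $(x_n,y-f(x_n))$ and gives a point $x_{n+1}$ satisfying the other two. The steps taken so far have total length less than $\kappa\alpha/(1-q)$, so $x_{n+1}\in U$. Hence
\[
d(x_{n+1})\leqslant\|f(x_{n+1})-f(x_n)\|<\alpha q^{n+1},
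\]
and the construction continues.

The sequence $(x_n)$ is Cauchy, and its limit $x\in U$ satisfies $\|x-x_0\|\leqslant\kappa\alpha/(1-q)$. Since $f$ is continuous on $U$ and $F$ has closed graph, $y-f(x)\in F(x)$. Letting $\alpha\downarrow d(x_0)$, we obtain
\[
\dist(x_0,(F+f)^{-1}(y))\leqslant\frac{\kappa}{1-q}\,d(x_0).\qedhere
\]
\end{proof}

The second proposition starts from a single violation of the estimate \eqref{MR}. Note that nothing is assumed about the graph of $F$.

\begin{proposition}[raising a tent]\label{tent}
Let $F\colon X\rightrightarrows Y$, $a\in X$, $z\in F(a)$, $y\in Y$ and $\kappa>0$ satisfy
\[
r:=\kappa\|y-z\|<\min\{1,\dist(a,F^{-1}(y))\}.
\]
Then there exist $g\colon X\to\mathbb R(y-z)$, $\epsilon\in(0,1)$ and a ball $\B_\epsilon(u)\subset\B_1(a)$ such that
\begin{enumerate}[{\rm (i)}]
\item $g$ is $\kappa^{-1}$-Lipschitz, $\|g\|\leqslant\|y-z\|$ on $X$, and $g=0$ outside $\B_1(a)$;
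\item $y\notin(F+g)(x)$ for all $x\in\B_\epsilon(u)$;
\item $\dist(y,(F+g)(u))\leqslant\epsilon\|y-z\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $a\notin F^{-1}(y)$, we have $y\ne z$, and so $r>0$. Pick $\epsilon\in(0,1-r)$ such that the ball $B:=\B_{r+\epsilon}(a)$ does not meet $F^{-1}(y)$. Define the tent
\[
h(x):=\max\Big\{0,\,1-\frac{\|x-a\|}{r}\Big\}\,(y-z),
\]
and for $t\in[0,1]$ consider the problem
\[
y\in F(x)+t\,h(x),\qquad x\in B.\tag{$P_t$}
\]
Problem $(P_0)$ has no solution, while $a$ solves $(P_1)$. Going from $0$ to $1$ in finitely many steps of length at most $\epsilon$, we find $t,s\in[0,1]$ with $|s-t|\leqslant\epsilon$ such that $(P_t)$ has no solution and $(P_s)$ has a solution $u$.

Put $g:=th$. Property (i) holds for $h$, hence for $g$. Since $u\in B$, we have $y\notin F(u)$, which forces $h(u)\ne0$. Thus $\|u-a\|<r$, so $\B_\epsilon(u)\subset B\subset\B_1(a)$, and (ii) follows because $(P_t)$ has no solution. Finally, $y-(s-t)h(u)\in F(u)+g(u)$, which gives (iii).
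\end{proof}

It remains to place a sequence of these tents far apart.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $m:=\reg F(\infty,\bar y)$. If $f\in\mathscr F$ and $\lip f(\infty)<1/m$, there are $\kappa>m$ and $\lambda>\lip f(\infty)$ with $\kappa\lambda<1$, and $F+f$ is metrically regular at $(\infty,\bar y)$ by Proposition~\ref{LG}. So both infima are at least $1/m$, which settles the case $m=0$.

Let $0<m\leqslant\infty$. It suffices to find a rank one Lipschitz $f\in\mathscr F$ with $\lip f(\infty)\leqslant1/m$ such that $F+f$ is not metrically regular at $(\infty,\bar y)$.

Take $0<\kappa_1<\kappa_2<\cdots$ tending to $m$. Since $\kappa_k<m$, condition \eqref{MR} fails for $\kappa=\kappa_k$, $\gamma=\min\{1/k,1/\kappa_k\}$, $V=\B_{1/k}(\bar y)$ and every $U$. Choose violating pairs $(x_k,y_k)$ successively, with $\|x_{k+1}\|\geqslant\|x_k\|+3$. Taking $z_k\in F(x_k)$ with $\|y_k-z_k\|$ close enough to $\dist(y_k,F(x_k))$, we get
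\[
\|y_k-z_k\|<1/k\quad\text{and}\quad \kappa_k\|y_k-z_k\|<\min\{1,\dist(x_k,F^{-1}(y_k))\}.
\]
Let $g_k,\epsilon_k,u_k$ be given by Proposition~\ref{tent} for $(a,z,y,\kappa)=(x_k,z_k,y_k,\kappa_k)$, and set
\[
f:=\sum_{k\geqslant1}g_k.
\]

An open ball of radius $1/2$ meets at most one of the balls $\B_1(x_k)$, so on it the sum reduces to a single term. Hence $f$ is well defined and rank one Lipschitz. For the same reason, the tail $\sum_{k\geqslant n}g_k$ is bounded in norm by $1/n$ and is locally $\kappa_n^{-1}$-Lipschitz; by subdividing segments, it is $\kappa_n^{-1}$-Lipschitz on $X$. Each tail agrees with $f$ outside a bounded set. Therefore $f\in\mathscr F$ and $\lip f(\infty)\leqslant1/m$.

Since $f=g_k$ on $\B_1(x_k)\supset\B_{\epsilon_k}(u_k)$, properties (ii) and (iii) give
\[
\dist(u_k,(F+f)^{-1}(y_k))\geqslant\epsilon_k
\quad\text{and}\quad
\dist(y_k,(F+f)(u_k))\leqslant\epsilon_k/k.
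\]
Here $\|u_k\|\to\infty$, $y_k\to\bar y$ and $\epsilon_k/k\to0$. If $F+f$ satisfied \eqref{MR} for some $\kappa,\gamma,U,V$, we would have $0<\epsilon_k\leqslant\kappa\epsilon_k/k$ for all large $k$, which is impossible.
\end{proof}

\section{Strong metric regularity at infinity}\label{S4}

The strong property is defined in \cite[Definition~4.1]{NP} by adding a uniqueness requirement.

\begin{definition}\label{sdef}
A mapping $F\colon X\rightrightarrows Y$ is \emph{strongly metrically regular at $(\infty,\bar y)$}, where $\bar y\in J(F)$, if \eqref{MR} holds for some $\kappa,\gamma,U,V$ such that $F^{-1}(y)\cap U$ has at most one point for each $y\in V$.
\end{definition}

The next statement contains \cite[Theorem~4.2]{NP}.

\begin{theorem}[radius theorem for strong metric regularity at infinity]\label{strong}
If $F\colon X\rightrightarrows Y$ has closed graph and is strongly metrically regular at $(\infty,\bar y)$, then Theorem~\ref{main} remains true with ``strongly metrically regular'' in place of ``metrically regular''.
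\end{theorem}

\begin{proof}
A perturbation that destroys metric regularity also destroys the strong property. By Theorem~\ref{main}, it thus suffices to check the uniqueness requirement for $F+f$ when $f,\kappa,\lambda$ are as in Proposition~\ref{LG}. Uniqueness persists when neighborhoods shrink, so Definition~\ref{sdef} holds for $F$ with this $\kappa$ and some $\gamma$, $U$ and $V=\B_{2r}(\bar y)$. Choose a neighborhood of infinity $U'$ with $U'+\B_1(0)\subset U$ on which $f$ is $\lambda$-Lipschitz and $\|f\|<\min\{r,\gamma/2,1/(2\kappa)\}$.

Let $y\in\B_r(\bar y)$ and $x,x'\in(F+f)^{-1}(y)\cap U'$. Since $y-f(x)\in F(x)$, condition \eqref{MR} gives
\[
\dist\big(x,F^{-1}(y-f(x'))\big)\leqslant\kappa\|f(x)-f(x')\|<1.
\]
The only point of $F^{-1}(y-f(x'))$ in $U\supset\B_1(x)$ is $x'$, so the left side equals $\|x-x'\|$. Thus $\|x-x'\|\leqslant\kappa\lambda\|x-x'\|$, and $x=x'$.
\end{proof}

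\begin{remark}
Although the proof above does not use this fact, no mapping satisfies Definition~\ref{sdef}. Indeed, $\bar y\in J(F)$ provides $y_k\in F(x_k)$ with $\|x_k\|\to\infty$ and $y_k\to\bar y$. By \eqref{MR}, $\dist(x_k,F^{-1}(\bar y))\leqslant\kappa\|y_k-\bar y\|$ for large $k$. Hence $F^{-1}(\bar y)$ is unbounded, and has infinitely many points in every neighborhood of infinity. Theorem~\ref{main} is not affected: for example, $F(x_1,x_2)=x_1$ on the Euclidean plane has $\reg F(\infty,0)=1$.
\end{remark}

\section{Conclusions}\label{S5}

The radius of metric regularity at infinity equals the reciprocal of the modulus in all Banach spaces. Completeness and closedness of the graph enter only in the lower bound; the construction of the optimal perturbation applies to any set-valued mapping between normed spaces.

The setting at infinity lets us keep the supports of the tents apart. At a finite point $\bar x$ the balls given by a failure of the regularity estimate may all contain $\bar x$, so a further argument would be needed, and we make no claim about that case.

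\end{document}
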